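# Convergence of reinforcement learning with suboptimal learners: exact lookahead and error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bridge algorithm of Papavassiliou and Russell reduces value determination to exact agnostic learning, which is intractable for most nonlinear hypothesis classes. This paper determines what can be achieved when the learner is only within a factor $c$ of optimal. With discount factor $\gamma$ and $j$ steps of lookahead, a new algorithm attains relative error $\nu$ or absolute error $\epsilon_0$, for every hypothesis class and in $O(\log(1/\epsilon_0))$ learning steps, whenever

$$\arcsin\gamma^j+\arcsin(1/\nu)<\arcsin(1/c).$$

When the inequality is reversed, no black-box reduction can do so. The result extends to learners whose error is an arbitrary monotone function of the best possible error. For each such function we identify the optimal value error, and a single algorithm approaches it without being told the function.

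## 1 Introduction

Many reinforcement learning methods evaluate a policy by repeatedly handing backed-up values to a supervised learner. It is natural to ask how good the learner must be, and how far ahead the backups must look, for this to succeed.

For linear hypothesis classes, temporal-difference (TD) learning converges [Tsitsiklis and Van Roy, 1997]. With $j$-step backups its error is within a factor $(1-\gamma^{2j})^{-1/2}$ of the best in the class [Tsitsiklis and Van Roy, 1999]. Mou *et al.* [2020] and Amortila *et al.* [2023] prove lower bounds on such factors. Recent guarantees under misspecification cover convex classes [van der Laan and Kallus, 2025] and finite classes whose members can be compared in pairs [van der Laan *et al.*, 2026].

Papavassiliou and Russell [1999] treat arbitrary classes. Their main theorem states that, given an *exact* agnostic learner and enough lookahead, the Bridge algorithm meets a requested relative or absolute error bound. Exactness is a strong assumption. There is evidence that it is computationally out of reach even for one ReLU with Gaussian inputs [Goel *et al.*, 2019], whereas a constant-factor approximation takes polynomial time [Diakonikolas *et al.*, 2020]. Papavassiliou and Russell remark that their analysis extends to a weaker "banana-fudge" condition, which proper constant-factor learners satisfy. They do not give the resulting bound.

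We strengthen their theorem in three ways.

1. The learner may be suboptimal by a factor $c$. If $c\gamma^j<1$, our **Truss** algorithm attains every relative error above
$$\nu^*=\frac{c}{\sqrt{1-\gamma^{2j}}-\gamma^j\sqrt{c^2-1}}. \tag{1}$$
Unlike Bridge, it never measures a risk or a distance.
2. Both the threshold and the constant are optimal among black-box reductions, even ones that relabel and reweight examples arbitrarily.
3. For a learner with a general guarantee, not necessarily multiplicative, we again obtain matching upper and lower bounds.

At $c=1$, formula (1) reduces to the classical linear factor, and we claim no novelty for that constant. The contribution concerns suboptimal learners.

Section 2 fixes notation, and Section 3 shows how a slightly suboptimal learner defeats TD and Bridge. Section 4 presents Truss and its optimality. Section 5 treats PAC learners and general guarantees, and Section 6 discusses related techniques. The longer proofs are in the appendices.

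## 2 Definitions

### 2.1 MDP

An MDP under a fixed policy is a Markov chain with rewards. We assume bounded rewards, a discount factor $\gamma\in(0,1)$ and a stationary distribution $\pi$. The norm $\|\cdot\|$ is that of $L^2(\pi)$. The true value function is

$$V^*(x)=\mathbb E[R_1+\gamma R_2+\cdots\mid X_1=x].$$

Fix a lookahead $j\ge1$ and write $\beta=\gamma^j$. A *window* is a trace $(X_1,R_1,\dots,R_j,X_{j+1})$ with $X_1\sim\pi$. Given a function $V$, a window yields the backed-up value

$$Y_V=R_1+\gamma R_2+\dots+\gamma^{j-1}R_j+\beta V(X_{j+1}).$$

The backup operator is $T^jV(x)=\mathbb E[Y_V\mid X_1=x]$. It fixes $V^*$. By Jensen's inequality and stationarity, it is a contraction with factor $\beta$.

### 2.2 Function Approximation

Let $\mathcal H$ be any class of functions, and let $\operatorname{dist}(f,\mathcal H)=\inf_{h\in\mathcal H}\|h-f\|$. As in the original setting, we assume that $V^*$ has a best approximation $V^*_{\mathcal H}\in\mathcal H$. We write $d=\|V^*_{\mathcal H}-V^*\|$.

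A learner is given a distribution of examples $(x,y)$ with $x\sim\pi$ and bounded labels. Its *target* is $f(x)=\mathbb E[y\mid x]$, and it returns a bounded function $W$. It is a **$c$-learner**, for $c\ge1$, if it always satisfies

$$\|W-f\|\le c\operatorname{dist}(f,\mathcal H).$$

More generally, it is a **$G$-learner** if it always satisfies

$$\|W-f\|\le G(\operatorname{dist}(f,\mathcal H)).$$

Here $G:[0,\infty)\to[0,\infty]$ is nondecreasing and right-continuous, with $G(x)\ge x$. The learner is *proper* if $W\in\mathcal H$, which our algorithms do not require. Subject to its guarantee, the learner may answer adversarially.

Our goal is that of the Bridge theorem: to find $\tilde V$ with relative error at most $\nu$ or absolute error at most $\epsilon_0$. Equivalently,

$$\|\tilde V-V^*\|\le\max\{\nu d,\ \epsilon_0\}. \tag{2}$$

## 3 Nonconvergence of TD and Bridge

Consider a two-state chain that switches state with probability $p$. Let $V^*=(1,-1)$, which corresponds to the reward vector $(1-\gamma(1-2p))V^*$. Let $\mathcal H=\{0,V^*\}$, so that $d=0$. For $c>1$, a $c$-learner may answer the target $tV^*$, $t\ge0$, with the zero function unless

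$$\frac{c}{c+1}<t<\frac{c}{c-1}. \tag{3}$$

Suppose it does so whenever it can, and start from $V=0$.

The fitted TD iteration submits $T^j0=(1-\beta(1-2p)^j)V^*$. If $\beta>1/(c+1)$ and $p$ is small, this target falls short of the interval (3), and TD stays at zero forever.

Bridge submits $V+(T^jV-V)/(1-\beta)$ and then moves along the line from $V$ to the answer. For $p=1$ and odd $j$, its target is $\frac{1+\beta}{1-\beta}V^*$. If $\beta\ge1/(2c-1)$, this overshoots the interval, and Bridge also stays at zero.

For instance, take $\gamma=0.8$, $j=1$ and $c=1.2$. The interval is $(6/11,\,6)$. With $p=0.05$, TD submits $t=0.28$. With $p=1$, Bridge submits $t=9$. In each case the relative error is infinite.

## 4 The Truss Algorithm

Truss keeps two approximations. The fast one, $U$, tracks the backup of the slow one, $V$, while $V$ drifts toward $U$. Starting from any bounded $U_0=V_0$, it repeats

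$$
\begin{aligned}
W_n&=\text{the learner's answer for the target } U_n+\tfrac1\lambda\,(T^jV_n-U_n),\\
U_{n+1}&=(1-\lambda)U_n+\lambda W_n,\\
V_{n+1}&=(1-\alpha)V_n+\alpha U_n .
\end{aligned} \tag{4}
$$

Each example costs one window. Its input is $X_1$ and its label is $U_n(X_1)+(Y_{V_n}-U_n(X_1))/\lambda$.

Amplifying a residual and averaging the answers are ideas from Bridge and from greedy learning of convex hulls [Lee *et al.*, 1995]. The slowly moving copy is familiar from target networks [Lillicrap *et al.*, 2016]. What is new is the choice of $\lambda$, which must be neither too large nor too small, and the analysis showing that this choice is optimal.

Given $\nu>1$, put $\theta=\arcsin\beta$, $\psi=\arcsin(1/\nu)$ and $\omega=\theta+\psi$. We require

$$\omega<\arcsin(1/c). \tag{5}$$

Condition (5) says exactly that $c\beta<1$ and $\nu>\nu^*$. The parameters are

$$\Delta=1-c\sin\omega,\qquad \alpha=\frac\Delta2,\qquad \lambda=\frac{\cos\theta\cos\omega}{\cos\psi}.$$

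### 4.1 Convergence of the Truss algorithm

Define

$$k=\frac{\sin\theta\sin\omega}{\cos\psi},\qquad g=\frac{\cos\theta\sin\psi}{\sin\omega}.$$

Expanding $\cos(\omega-\theta)$, $\sin(\theta+\psi)$ and $\sin(\omega-\psi)$ gives, respectively,

$$k+\lambda=1,\qquad \frac{\beta^2}{k}=1-g,\qquad \sin^2\omega-k=\sin\omega\cos\omega\tan\psi>0. \tag{6}$$

It follows that $0<g<1$, and that

$$\frac{\lambda}{\sin^2\omega-k}=g\nu^2,\qquad \lambda>1-\sin^2\omega\ge\Delta. \tag{7}$$

The two lemmas below hold in any real Hilbert space and for any number $d\ge0$. The first shows that, while $U$ is far from $V^*$, a learning step must bring it closer to the backed-up point.

**Lemma 1** *Let $f=U+(P-U)/\lambda$, and suppose that*

$$\|W-f\|\le c\,(\|f-V^*\|+d). \tag{8}$$

*Put $U'=kU+\lambda W$ and*

$$Q=\|P-U\|^2+\lambda\Big(\tfrac1k\|P-V^*\|^2-\|U-V^*\|^2\Big).$$

*Then $Q\ge0$ and $\|P-U'\|^2\le(1-\Delta)^2\,(Q+\lambda g\nu^2d^2)$.*

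*Proof.* We have $\lambda(f-V^*)=k(P-U)+\lambda(P-V^*)$. Since $k+\lambda=1$,

$$\|kx+\lambda y\|^2=k\|x\|^2+\lambda\|y\|^2-k\lambda\|x-y\|^2 \tag{9}$$

for all $x,y$. Hence $\lambda^2\|f-V^*\|^2=kQ$, and so $Q\ge0$.

Next, $P-U'=\lambda(f-W)$. By (8) and Cauchy–Schwarz,

$$\|P-U'\|^2\le c^2\big(\sqrt{kQ}+\lambda d\big)^2\le c^2\sin^2\omega\,\Big(Q+\frac{\lambda^2d^2}{\sin^2\omega-k}\Big).$$

Now use (7) and $c\sin\omega=1-\Delta$. ∎

The second lemma combines the two approximations in one potential.

**Lemma 2** *Let $A$ be a $\beta$-Lipschitz map with $AV^*=V^*$, defined on a subspace containing $V^*$, $V_0$ and all answers $W_n$. Run (4) with $A$ in place of $T^j$, and suppose that every answer satisfies (8) for its target. Put*

$$\mu=\frac{\alpha}{(1-\Delta)\lambda},\qquad \Phi_n=\|V_n-V^*\|^2+\mu\|AV_n-U_n\|^2.$$

*Then $\Phi_0\le3\nu\|V_0-V^*\|^2$, and*

$$\Phi_{n+1}\le(1-\alpha g)\,\Phi_n+\alpha g\,(1-\alpha)\nu^2d^2.$$

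*Proof.* Since $\lambda\ge\Delta$ and $1-\Delta\ge\sin\omega$, we have $\mu\le1/(2\sin\omega)$. Also $\sin\omega\ge\max\{\beta,1/\nu\}$. Therefore

$$\mu\le\nu/2,\qquad \mu\beta^2\le1/2\le1-\alpha. \tag{10}$$

The bound on $\Phi_0$ follows, because $\|AV_0-V_0\|\le2\|V_0-V^*\|$.

Drop the index $n$, mark step $n+1$ with primes, and let $P=AV$. The Lipschitz property gives

$$\|AV'-U'\|\le\|P-U'\|+\alpha\beta\|U-V\|.$$

Square this using $(x+y)^2\le x^2/(1-\alpha)+y^2/\alpha$. Then apply Lemma 1, together with $(1-\Delta)/(1-\alpha)\le1-\alpha$ and $Q\ge0$, to get

$$\mu\|AV'-U'\|^2\le\frac\alpha\lambda Q+\alpha g(1-\alpha)\nu^2d^2+\alpha\mu\beta^2\|U-V\|^2.$$

From $\|P-V^*\|\le\beta\|V-V^*\|$ and (6),

$$\frac\alpha\lambda Q\le(1-\Delta)\mu\|P-U\|^2+\alpha(1-g)\|V-V^*\|^2-\alpha\|U-V^*\|^2.$$

Identity (9), with weights $1-\alpha$ and $\alpha$, gives

$$\|V'-V^*\|^2=(1-\alpha)\|V-V^*\|^2+\alpha\|U-V^*\|^2-\alpha(1-\alpha)\|U-V\|^2.$$

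Combine the last three displays. The terms in $\|U-V^*\|^2$ cancel, and by (10) the coefficient of $\|U-V\|^2$ is nonpositive. What remains is

$$\Phi'\le(1-\alpha g)\|V-V^*\|^2+(1-\Delta)\mu\|P-U\|^2+\alpha g(1-\alpha)\nu^2d^2.$$

Since $\alpha g\le\Delta$, the lemma follows. ∎

**Theorem 1** *Let $\mathcal H$ be any class with a $c$-learner, and suppose that*

$$\arcsin\gamma^j+\arcsin(1/\nu)<\arcsin(1/c).$$

*Let $\|V_0-V^*\|\le E_0$ and $0<\epsilon_0\le E_0$. After*

$$N=\left\lceil\frac{2\nu}{\Delta\sqrt{1-\gamma^{2j}}}\,\ln\frac{6\nu E_0^2}{\Delta\,\epsilon_0^2}\right\rceil$$

*learning steps, Truss has produced a convex combination $V_N$ of $V_0$ and at most $N$ learned hypotheses such that*

$$\|V_N-V^*\|\le\nu\,\|V^*_{\mathcal H}-V^*\|\qquad\text{or}\qquad\|V_N-V^*\|\le\epsilon_0 .$$

*Proof.* A $c$-learner satisfies (8), because $\operatorname{dist}(f,\mathcal H)\le\|f-V^*\|+d$. Iterating Lemma 2 with $A=T^j$ gives

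$$\|V_N-V^*\|^2\le(1-\alpha)\nu^2d^2+3\nu E_0^2\exp(-\alpha gN).$$

Since $g\ge\sqrt{1-\beta^2}/\nu$, the last term is at most $\alpha\epsilon_0^2$. The right side is then at most a weighted average of $\nu^2d^2$ and $\epsilon_0^2$, which proves (2). ∎

**Corollary 1** *If the learner is proper, one more call with target $V_N$ returns a member of $\mathcal H$ with relative error at most $(1+c)\nu+c$ or absolute error at most $(1+c+c/\nu)\epsilon_0$.*

*Proof.* Write $E=\|V_N-V^*\|$. The answer lies within $c(E+d)$ of $V_N$, so its error is at most $(1+c)E+cd$. This is at most $((1+c)\nu+c)\max\{d,\epsilon_0/\nu\}$. ∎

The Bridge theorem also allows $N$ to be made small by lengthening the lookahead. The same holds here, since a single call with target $T^jV_0$ has error at most $cd+(1+c)\gamma^jE_0$. The difficult regime is short lookahead. There, the error bound published for Bridge is infinite as soon as $\gamma^j\ge0.64$, even with an exact learner.

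### 4.2 Optimality

A **$j$-step reduction with budget $L$** is a randomized procedure that knows $\gamma$, $\pi$, the state set and the learner's guarantee. It may inspect $L$ independent windows and make $L$ adaptive calls to the learner. It may then output any function at all. Its computation is unlimited, but it has no other access to the chain or to $\mathcal H$.

A call is any rule that computes three things from a window:

- a position $\iota\in\{1,\dots,j+1\}$;
- a label $y\in[-L,L]$;
- a weight $w\in[0,1]$.

The learner receives the distribution of $(X_\iota,y)$ that results from keeping each window with probability $w$. It must meet its guarantee in the $L^2$ norm of that distribution's inputs. A call that keeps less than a $1/L$ fraction of the windows is answered by zero.

The budget may depend on all the problem parameters except the number of states. For learners with uniformly bounded answers, Truss is such a reduction, with $\iota=1$ and $w=1$. We set $\nu^*=\infty$ when $c\gamma^j\ge1$.

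**Theorem 2** *Let $1\le\nu<\nu^*$ and $\delta>0$. For every $L$ and every $j$-step reduction with budget $L$, there are a finite chain with $\|V^*\|\le1$, a two-element class and a proper $c$-learner for which, with probability at least $1-\delta$,*

$$\|\tilde V-V^*\|>\max\{\nu d,\ 1/2\}.$$

*The rewards and hypotheses are bounded independently of $L$.*

We derive this from Theorem 3 in Section 5.2. Apart from the case of equality in (5), Theorems 1 and 2 determine the least lookahead that suffices for each $\gamma$, $c$ and $\nu$.

### 4.3 The Examples Revisited

With $\gamma=0.8$, $j=1$ and $c=1.2$, we have $c\gamma<1$ and $\nu^*\approx17.3$. Choosing $\nu=25$ gives $1/\lambda\approx2.93$. The first target is about $0.82V^*$ on the chain that defeats TD, and about $5.28V^*$ on the chain that defeats Bridge. Both multiples lie in $(6/11,6)$, so the learner cannot answer zero. Since $d=0$, Lemma 2 gives geometric convergence to $V^*$ on both chains.

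## 5 Extensions

### 5.1 PAC$(\epsilon,\delta)$ learning

A learner that sees finitely many examples has an additive error. Its guarantee is also often stated in terms of the risk $r(W)=\mathbb E(W(x)-y)^2$, which includes label noise. Truss handles both cases without modification. Let

$$Z=Y_{V^*}-V^*(X_1),\qquad \sigma^2=\mathbb EZ^2.$$

**Corollary 2** *Suppose that each call uses fresh windows and meets one of the following guarantees with probability at least $1-\delta$. Then, with probability at least $1-N\delta$, Truss achieves $\|V_N-V^*\|\le\max\{\nu d',\epsilon_0\}$.*

*(a) If the guarantee is $\|W-f\|\le c\operatorname{dist}(f,\mathcal H)+\epsilon$, then $d'=d+\epsilon/c$.*

*(b) If the guarantee is $r(W)\le c^2\inf_{h\in\mathcal H}r(h)+\epsilon^2$, then $d'=d+\big(\epsilon+\sqrt{c^2-1}\,\sigma/\lambda\big)/c$.*

*Proof.* We work on the event that all $N$ calls succeed. In case (a), inequality (8) holds with $d'$ in place of $d$, and the proof of Theorem 1 applies.

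For (b), use the Hilbert space of square-integrable functions of a window, identifying a function $V$ of the state with $V(X_1)$. Define

$$AV=Y_V-Z=V^*(X_1)+\beta\,(V-V^*)(X_{j+1}).$$

This map fixes $V^*$, and it is $\beta$-Lipschitz by stationarity.

Consider a call with label $y$ and conditional mean $f$. The corresponding target in Lemma 2 is $\hat f=y-Z/\lambda$. Its conditional mean is also $f$, because $\mathbb E[Z\mid X_1]=0$.

Let $v=\|\hat f-f\|$ and $h=V^*_{\mathcal H}$. Then $\|y-f\|\le v+\sigma/\lambda$. Subtracting $\|y-f\|^2$ from both sides of the risk guarantee gives

$$\|W-\hat f\|^2=\|W-f\|^2+v^2\le c^2\|h-f\|^2+v^2+(c^2-1)(v+\sigma/\lambda)^2+\epsilon^2.$$

Since $\|h-\hat f\|^2=\|h-f\|^2+v^2$, the triangle inequality in $\mathbb R^4$ yields

$$\|W-\hat f\|\le c\|h-\hat f\|+\sqrt{c^2-1}\,\sigma/\lambda+\epsilon .$$

Thus (8) holds for $\hat f$ with $d'$, and we conclude as before. ∎

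The number of windows used is $N$ times the learner's sample complexity. If $V_0$ and all answers are bounded by $V_{max}$, and the rewards by $(1-\gamma)V_{max}$, then all labels are bounded by $2V_{max}/\Delta$.

### 5.2 General suboptimal learning

We now allow any $G$-learner, and treat $d$ as an upper bound on $\|V^*_{\mathcal H}-V^*\|$. For $b\ge0$, define

$$G^\flat(b)=\inf_{t\ge0}\Big\{G\big(\sqrt{b^2+t^2}\big)-t\Big\},\qquad 
\Psi(b)=\max_{\substack{p,q\ge0\\ p^2+q^2\le d^2}}\big\{p+G^\flat(b+q)\big\}.$$

The quantity $G^\flat(b)$ has a geometric meaning. Suppose targets are submitted along a ray from the current approximation, and a hypothesis lies at distance $b$ from that ray. Then $G^\flat(b)$ is how far along the ray the hypothesis can be while the learner is still allowed to return the current approximation every time.

Both $G^\flat$ and $\Psi$ are nonnegative and nondecreasing. They are also upper semicontinuous, because $G$ is, and this property survives infima and maxima over compact sets. In particular, the maximum defining $\Psi$ is attained.

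Call $E\ge0$ a **stall level** if

$$E\sqrt{1-\beta^2}\le\Psi(\beta E). \tag{11}$$

The stall levels form a closed set containing $0$. Given $E_0>0$, let $E^*$ be the largest stall level in $[0,E_0]$.

The algorithm **Sweep**$(K)$, given in Appendix A, tries a range of amplification factors and keeps whichever answer reduces risk the most. It is not given $G$, $d$ or $E_0$.

**Theorem 3** *The optimal error for $G$-learners is $E^*$, in the following sense.*

*(a) Suppose $E^*<E_0$, and let $\epsilon_0>0$. There is a $K_0$, depending only on $G,\beta,d,E_0,\epsilon_0$, such that for all $K\ge K_0$, Sweep$(K)$ has error at most $E^*+\epsilon_0$. This holds for every chain with $\|V^*\|\le E_0$, every class with $\|V^*_{\mathcal H}-V^*\|\le d$, and every $G$-learner. (If $E^*=E_0$, the zero function already has error at most $E^*$.)*

*(b) Let $\delta>0$. For every $L$ and every $j$-step reduction with budget $L$, there are a finite chain with $\|V^*\|\le E_0$, a two-element class with $\|V^*_{\mathcal H}-V^*\|\le d+\delta$, and a proper $G$-learner for which the error is at least $E^*-\delta$ with probability at least $1-\delta$. The rewards and hypotheses are bounded independently of $L$.*

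Part (a) is proved in Appendix A and part (b) in Appendix B.

As an example, let $G(x)=cx+\epsilon$. Minimizing over $t$ gives $G^\flat(b)=b\sqrt{c^2-1}+\epsilon$, and Cauchy–Schwarz gives $\Psi(b)=b\sqrt{c^2-1}+cd+\epsilon$. Condition (11) becomes

$$E\big(\sqrt{1-\beta^2}-\beta\sqrt{c^2-1}\big)\le cd+\epsilon. \tag{12}$$

For $c\beta<1$ we obtain $E^*=\min\{E_0,\ \nu^*(d+\epsilon/c)\}$. So the dependence on $\epsilon$ in Corollary 2(a) is also optimal.

*Proof of Theorem 2.* Take $G(x)=cx$, $E_0=1$ and the approximation bound $d_0=1/\nu^*$, with $d_0=0$ if $\nu^*=\infty$. By (12), $E^*=1$. Since $\nu d_0<1$, we may decrease $\delta$ until $\max\{\nu(d_0+\delta),1/2\}<1-\delta$. Now apply Theorem 3(b). ∎

## 6 Other Approaches

### 6.1 Alternatives

One can run TD on the convex hull of $\mathcal H$, learning the hull by the method of Lee *et al.* [1995]. That method assumes a learner that is optimal up to a small additive error. Theorem 2 shows that, with the same lookahead, no black-box variant can keep the factor $(1-\beta^2)^{-1/2}$ once $c>1$.

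Multiplicatively approximate projections have been studied in compressed sensing. Hegde *et al.* [2015] show that they can defeat iterative hard thresholding, and they introduce a second kind of oracle. Golbabaee and Davies [2017] give conditions under which projected gradient descent tolerates them, together with a converse example for that iteration. Theorems 2 and 3 concern a different problem, and they cover all reductions in the model of Section 4.2.

Hiding structure in a large randomly labeled state space is an established lower-bound technique [Mou *et al.*, 2020]. Encrypted latent states have been used to separate exploration from regression [Golowich *et al.*, 2024]. Appendix B draws on both ideas. It adds a chain and a hypothesis that match the upper bound exactly.

### 6.2 New Directions

We have not shown that the number of calls in Theorem 1, the constant in Corollary 1 or the noise term in Corollary 2(b) is optimal. Theorem 3(a) gives no explicit rate. Our lower bounds concern black-box access, so an algorithm that exploits the structure of a particular class may do better.

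Lemma 2 does not use linearity of the backup. It therefore applies to other contractions in an $L^2$ norm, such as the optimal stopping operator of Tsitsiklis and Van Roy [1999].

## 7 Conclusion

Value determination with an arbitrary hypothesis class does not require an exact learner. A learner that is within a factor $c$ of optimal suffices precisely when $c\gamma^j<1$, and the best relative error is then given by (1). Truss comes arbitrarily close to this error using only learning steps and fixed averages. For a general learning guarantee, the optimal error is the largest stall level below the initial error.

## References

[Amortila *et al.*, 2023] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023. arXiv:2307.13332.

[Diakonikolas *et al.*, 2020] I. Diakonikolas, S. Goel, S. Karmalkar, A. R. Klivans, and M. Soltanolkotabi. Approximation schemes for ReLU regression. In *COLT*, 2020. arXiv:2005.12844.

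[Goel *et al.*, 2019] S. Goel, S. Karmalkar, and A. R. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. In *NeurIPS*, 2019.

[Golbabaee and Davies, 2017] M. Golbabaee and M. E. Davies. Inexact gradient projection and fast data driven compressed sensing. arXiv:1706.00092, 2017.

[Golowich *et al.*, 2024] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

[Hegde *et al.*, 2015] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 61(9):5129–5147, 2015.

[Lee *et al.*, 1995] W. S. Lee, P. L. Bartlett, and R. C. Williamson. On efficient agnostic learning of linear combinations of basis functions. In *COLT*, pages 369–376, 1995.

[Lillicrap *et al.*, 2016] T. P. Lillicrap et al. Continuous control with deep reinforcement learning. In *ICLR*, 2016.

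[Mou *et al.*, 2020] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

[Papavassiliou and Russell, 1999] V. A. Papavassiliou and S. Russell. Convergence of reinforcement learning with general function approximators. In *IJCAI*, 1999.

[Tsitsiklis and Van Roy, 1997] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

[Tsitsiklis and Van Roy, 1999] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44(10), 1999.

[van der Laan and Kallus, 2025] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.

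[van der Laan *et al.*, 2026] L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

## A Detailed Algorithm for General Learners

**Sweep**$(K)$ starts from $V=0$ and applies the following step $K$ times.

**SweepStep**$(V,K)$. Let $P=T^jV$, $U_0=V$ and $\Lambda=\{1/K,2/K,\dots,K\}$. For $i=0,\dots,K^2-1$:

1. For each $s\in\Lambda$, obtain an answer $W_s$ for the target $f_s=U_i+s(P-U_i)$.
2. Form the candidates $C_s=U_i+\min\{1,1/s\}\,(W_s-U_i)$.
3. Estimate each *gain* $\|P-U_i\|^2-\|P-C_s\|^2$ to within $1/K^2$. Count $U_i$ itself as a candidate with estimated gain $0$.
4. Let $U_{i+1}$ be the candidate with the largest estimated gain, and call that estimate $\hat g_i$.

Return the $U_i$ whose $\hat g_i$ is smallest.

Each gain equals $\mathbb E[(Y_V-U_i(X_1))^2-(Y_V-C_s(X_1))^2]$, a difference of risks. Theorem 3(a) assumes that the estimates have the stated accuracy. If the answers are uniformly bounded, Hoeffding's inequality provides this accuracy with any desired confidence, using a number of windows independent of the state set. Sweep is then a reduction in the sense of Section 4.2.

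Let $F(D)=\sqrt{\beta^2D^2+\Psi(\beta D)^2}$. This function is nondecreasing and upper semicontinuous, and $E$ is a stall level exactly when $F(E)\ge E$.

**Lemma 3** *Suppose $F(D)<D'$. For all $K$ above a threshold depending only on $G,\beta,d,D,D'$, SweepStep maps every $V$ with $\|V-V^*\|\le D$ to a $U$ with $\|U-V^*\|\le D'$.*

*Proof.* We have $\|P-V^*\|\le\beta D$ and $\|P-U_0\|\le2D$. In each round, $\hat g_i\ge0$ and

$$\|P-U_{i+1}\|^2\le\|P-U_i\|^2-\hat g_i+1/K^2.$$

Hence every $\|P-U_i\|^2$ is at most $4D^2+1$, and so is $\sum_i\hat g_i$. At the returned $U$, every candidate therefore has true gain at most $(4D^2+2)/K^2$.

Suppose that $\|U-V^*\|>D'$, and let $R=\|P-U\|$. Then

$$0<D'-\beta D\le R\le\sqrt{4D^2+1}.$$

The bound on the gains gives

$$\|P-C_s\|\ge R-\frac{\eta_K}{K},\qquad\text{where}\quad \eta_K=\frac{4D^2+2}{K(D'-\beta D)}.$$

For $s\ge1$ we have $\|W_s-f_s\|=s\|P-C_s\|$. For $s<1$ we have $C_s=W_s$, so $\|W_s-f_s\|\ge\|P-C_s\|-(1-s)R$. In both cases,

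$$\|W_s-f_s\|\ge sR-\eta_K. \tag{13}$$

Let $u=(P-U)/R$ and $a=\langle V^*-U,u\rangle$. The part of $V^*-U$ orthogonal to $u$ equals the corresponding part of $V^*-P$, so its norm is at most $\beta D$. Since $V^*$ is closer to $P$ than to $U$, we have $a>0$. Thus

$$\sqrt{D'^2-\beta^2D^2}\le a\le R+\beta D. \tag{14}$$

Let $p=\langle V^*-V^*_{\mathcal H},u\rangle$, and let $q$ be the norm of the part of $V^*-V^*_{\mathcal H}$ orthogonal to $u$. Then $p^2+q^2\le d^2$. Since $f_s=U+sRu$, the learner's guarantee and (13) give

$$sR-\eta_K\le G\Big(\sqrt{(sR-a+p)^2+(\beta D+q)^2}\Big)\qquad\text{for all }s\in\Lambda.$$

If the lemma were false, such violations would occur along a sequence $K\to\infty$, possibly with different chains, classes and learners. Pass to a subsequence along which $(a,p,q)$ converges, and use the same letters for the limit. Every $t\ge0$ is a limit of values $sR$ with $s\in\Lambda$. Upper semicontinuity of $G$ then gives

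$$t\le G\Big(\sqrt{(t-a+p)^2+(\beta D+q)^2}\Big)\qquad\text{for all }t\ge0.$$

If $a\ge p$, substituting $t=a-p+t'$ with $t'\ge0$ shows that $a-p\le G^\flat(\beta D+q)$. If $a<p$, this inequality is trivial. Hence $a\le|p|+G^\flat(\beta D+q)\le\Psi(\beta D)$. With (14) this yields $D'\le F(D)$, a contradiction. ∎

*Proof of Theorem 3(a).* Set $D_0=E_0$ and $D_{i+1}=(D_i+F(D_i))/2$. If $E^*<D_i\le E_0$, then $D_i$ is not a stall level, so

$$E^*\le F(E^*)\le F(D_i)<D_{i+1}<D_i.$$

The sequence therefore decreases to a limit $D\ge E^*$, and $F(D_i)=2D_{i+1}-D_i\to D$. Upper semicontinuity gives $F(D)\ge D$, so $D=E^*$.

Choose $n$ with $D_n\le E^*+\epsilon_0$. Take $K_0\ge n$ large enough that Lemma 3 applies to each pair $(D_i,D_{i+1})$ with $0\le i\le n$. After $n$ steps the error is at most $D_n$. The pair $(D_n,D_{n+1})$ shows that later steps preserve this bound. ∎

## B Proof of the Lower Bound

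We prove Theorem 3(b). Write $E=E^*$. We may assume that $E>0$ and $\delta<\min\{1,E\}$.

**Parameters.** Choose $p,q$ attaining $\Psi(\beta E)$, and put

$$a_0=\max\{0,\ E\sqrt{1-\beta^2}-p\},\qquad b_0=\beta E+q.$$

By (11), $a_0\le G^\flat(b_0)$. For an integer $m>j$ and $\zeta\in(0,1)$, define

$$\beta_m=\sqrt{\beta^2-\gamma^{2m}},\qquad a=\frac{a_0}{(1+\zeta)^{j}},\qquad b=b_0+\frac\delta3.$$

Fix $m$ large and $\zeta$ small enough that

$$E(\beta-\beta_m)\le\delta/3,\qquad a_0-a\le\delta/3,\qquad E\sqrt{1-\gamma^{2m}}\ge E-\delta/2.$$

These choices do not depend on $L$. The remaining parameter, $M$, will be taken large.

**The chain.** A state is a pair $(i,s)$, consisting of a *name* $i\in\{1,\dots,M\}$ and a string $s\in\{\pm1\}^m$. Each name has an independent uniform *key* $\kappa(i)\in\{\pm1\}^m$. The *register* $\xi$ of the state $(i,s)$ is the coordinatewise product of $s$ and $\kappa(i)$.

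A transition drops the first bit of the register, appends a fresh uniform bit, and draws a fresh uniform name. The chain moves to the unique state with that name and register. For any keys, the uniform distribution is stationary and is reached after $m$ steps.

Let $\rho=E\sqrt{1-\gamma^2}$. The reward is $\pm\rho/\zeta$ with probabilities $(1\pm\zeta\xi_1)/2$, drawn independently of the transition. Its mean is $\rho\xi_1$, so

$$V^*=\rho\sum_{l=1}^m\gamma^{l-1}\xi_l=E\sqrt{1-\beta^2}\;u+E\beta_m\,z .$$

Here $u$ and $z$ are the parts of the sum with $l\le j$ and with $l>j$, each scaled to norm one. They are orthogonal, and $\|V^*\|=E\sqrt{1-\gamma^{2m}}\le E_0$.

**The class and the learner.** Let $h=au+bz$ and $\mathcal H=\{0,h\}$. Our choice of parameters gives

$$\|h-V^*\|\le\sqrt{p^2+q^2}+\delta\le d+\delta.$$

The learner returns $0$ whenever its guarantee allows this, and otherwise returns the member of $\mathcal H$ nearest the target. Since $G(x)\ge x$, it is a proper $G$-learner under every input distribution.

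We may assume that the reduction draws all its windows at the start. Let $\mathcal D$ consist of these windows and its random seed. Consider the *null run*, in which every call is answered by $0$. The calls and the output of the null run are functions of $\mathcal D$. We show that the real run usually coincides with it, and that its output is usually poor. Probabilities below include the draw of the keys.

**Step 1: calls cannot detect $z$.** A window is generated from $j+1$ uniform names and $m+j$ uniform *hidden bits*. The register of $X_l$ consists of bits $l,\dots,l+m-1$. The rewards depend only on the first $j$ bits. The names, hidden bits and rewards are jointly independent of the keys.

Call the law of the hidden bits given only the rewards the *posterior*. Under it the bits are independent, those after the $j$th are uniform, and the density relative to the uniform law is at most $(1+\zeta)^j$.

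For a fixed position $\iota$, regard $u_\iota=u(X_\iota)$ and $z_\iota=z(X_\iota)$ as functions of the hidden bits. The first involves bits $\iota,\dots,\iota+j-1$, and the second involves only later bits. So under the posterior:

- $z_\iota$ has mean $0$ and second moment $1$, and is independent of $u_\iota$;
- $u_\iota$ has a second moment $\chi_\iota\le(1+\zeta)^j$, determined by the rewards.

For a call $(\iota,y,w)$ of the null run, define two statistics of a fresh window:

$$\varphi_1=w\big[b^2(z_\iota^2-1)-2bz_\iota(y-au_\iota)\big],\qquad \varphi_2=w\,(u_\iota^2-\chi_\iota).$$

For fixed values of $\iota,y,w$, both have posterior mean zero. Both are bounded by a constant $C$ that depends on neither $M$ nor the rule.

Let $\varphi$ be either statistic, and let $\bar\varphi=\mathbb E[\varphi\mid\kappa,\mathcal D]$. Then $\mathbb E\bar\varphi^2=\mathbb E[\varphi\varphi']$, where $\varphi'$ is computed from a second fresh window.

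Let $\mathcal A$ be the event that the names in the first window are distinct and occur neither in the second window nor in $\mathcal D$. It fails with probability at most $(j+1)^2(L+2)/M$.

On $\mathcal A$, each string in the first window is masked by a uniform key that is used nowhere else. These strings are therefore uniform and independent of the hidden bits, the rewards, the second window and $\mathcal D$. Condition on $\mathcal D$, on the second window with its hidden bits, and on the states and rewards of the first window. This fixes $\varphi'$ and $\iota,y,w$. On $\mathcal A$, the hidden bits of the first window still follow the posterior. Hence $\mathbb E[\varphi\varphi'1_{\mathcal A}]=0$, and

$$\mathbb E\bar\varphi^2\le\frac{C^2(j+1)^2(L+2)}{M}.$$

Choose $\tau>0$ such that

$$L\tau\le\min\{b^2-b_0^2,\ (1+\zeta)^{2j}-(1+\zeta)^j\}.$$

By Chebyshev's inequality and a union bound, all of the at most $2L$ quantities $|\bar\varphi|$ are at most $\tau$, with probability tending to one as $M\to\infty$.

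**Step 2: zero is always an allowed answer.** Assume the event of Step 1. Consider a call whose acceptance probability $\bar w$ is at least $1/L$. Let $f$ be its target, and let $\|\cdot\|_*$ be the norm of its input distribution. Then

$$\|f-h\|_*^2=\|f-au\|_*^2+b^2+\frac{\bar\varphi_1}{\bar w}\ge\|f-au\|_*^2+b_0^2,$$

$$\|u\|_*^2\le(1+\zeta)^j+\frac{\bar\varphi_2}{\bar w}\le(1+\zeta)^{2j}.$$

Put $t=\|f\|_*$ and $a'=a\|u\|_*$. The two displays give

$$\|f-h\|_*^2\ge(t-a')^2+b_0^2,\qquad a'\le a_0\le G^\flat(b_0).$$

By monotonicity of $G$ and the definition of $G^\flat$,

$$G(\|f-h\|_*)\ge G^\flat(b_0)+|t-a'|\ge a'+|t-a'|\ge t.$$

Also $G(\|f\|_*)\ge t$. So the answer $0$ meets the guarantee, whichever member of $\mathcal H$ is nearer to $f$. Calls with $\bar w<1/L$ are answered by $0$ by definition. By induction over the calls, the real run equals the null run.

**Step 3: the null run has large error.** Let $\tilde V$ be its output. If $\tilde V=0$, the error is $\|V^*\|\ge E-\delta/2$. Otherwise put $v=\tilde V/\|\tilde V\|$, so that

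$$\|\tilde V-V^*\|^2\ge\|V^*\|^2-\langle v,V^*\rangle^2.$$

Split $\langle v,V^*\rangle$ by names. The restriction of $V^*$ to any one name has norm at most $E/\sqrt M$. At most $L(j+1)$ names occur in $\mathcal D$, and together they contribute at most $E\sqrt{L(j+1)/M}$ in absolute value.

Given $\mathcal D$, the keys of the other names are independent and uniform, so their contributions are independent with mean zero. By Cauchy–Schwarz and $\|v\|=1$, their total variance is at most $E^2/M$. Thus $\langle v,V^*\rangle\to0$ in probability as $M\to\infty$.

All these estimates are uniform over reductions with budget $L$. For large $M$, the real run therefore has error at least $E-\delta$ with probability at least $1-\delta$. Averaging over the keys, the same holds for some fixed choice of them. ∎
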